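# Inferring Safe (Pareto) Improvements: Short Proofs and a Counterexample to Completeness under Max-Closedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who chooses which game some agents will play can sometimes rank two games using only assumptions about how the outcomes of different games correspond. Oesterheld and Conitzer [14] state two central theorems about such *safe improvements*: deciding them is co-NP-complete, and a set of local inference rules is complete whenever the assumptions are max-closed. From the second they deduce a polynomial-time algorithm, as well as completeness under four game-theoretic assumptions.

We prove the first theorem, in all its variants, by one short reduction. The second is false as stated: we give a max-closed counterexample with four variables. We then give short proofs of a corrected theorem and of both consequences. Under max-closedness, the rules are complete for any given pair of variables once one auxiliary variable is added for that pair. Hence safe improvements in finite max-closed structures can be decided in polynomial time. If only the four game-theoretic assumptions are made (dominance, isomorphism, pure Nash play, and monotonicity in $2\times2$ coordination games), the rules are complete without any addition.

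## 1 Introduction

Suppose that it is up to you whether Alice and Bob play a game $X$ or a game $Y$. You cannot predict their play in either game. You do, however, hold beliefs of the form "if they would reach this outcome here, they would reach one of those outcomes there". Such beliefs are called *outcome correspondences* (OCs). If they guarantee that you like the outcome of $Y$ at least as much as that of $X$, then $Y$ is a *safe improvement* (SI) on $X$ [13, 14]. An obvious way to look for this guarantee is to compose and intersect the known OCs until nothing changes. When does that suffice?

For example, let $X$ have outcomes $x_0,x_1$ and $Y$ have outcomes $y_0,y_1$, ranked $y_1\succ x_0\succ y_0\succ x_1$. Only the combination $(x_0,y_0)$ speaks against choosing $Y$. Let $Z$ and $W$ be two further games, each with outcomes $0,1,2$. You believe that $x_0$ excludes outcome $1$ in both, that $y_0$ excludes outcome $2$ in both, and that they do not both end in $0$. Then $(x_0,y_0)$ is impossible, so you should choose $Y$. Yet no three of the four games reveal this, and neither does composing and intersecting. This is so even though these OCs are *max-closed*, the condition under which [14, Theorem 4] asserts that such inference is complete.

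**Contributions:** We give short proofs, at full strength, of the two headline results of [14]: co-NP-completeness under general assumptions, and completeness of inference under its four game-theoretic assumptions. The general theorem through which [14] obtains the latter cannot be proved as stated, so we refute and repair it.

In Section 4, we prove the co-NP-completeness theorem [14, Theorem 3]. One explicit family of $5\times5$ games covers all of its variants at once (Theorem 2).

In Section 5, we show that the example above refutes the completeness assertion of [14, Theorem 4] (Proposition 3). Keeping the hypothesis of max-closedness, we restore completeness for a given pair of variables by adding one auxiliary variable. The proof takes a paragraph and yields the polynomial-time assertion of [14, Theorem 4] for all finite max-closed structures (Theorem 4). Finally, we prove completeness of the unmodified rules under the four game-theoretic assumptions [14, Corollary 6], for finite and infinite sets of games alike (Theorem 7). The key is a simple operation on three outcomes: *discard the two that are farthest apart*.

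We use no result of [14]. The only facts we import are the NP-completeness of graph 3-coloring [8] and the order independence of iterated strict dominance, stated below.

## 2 Preliminaries

**Normal-form games.** A game has finite nonempty action sets $A_1,\dots,A_n$ and utility functions $u_1,\dots,u_n$ on the set $A_1\times\dots\times A_n$ of *outcomes*. Equilibria and dominance always refer to pure strategies. An *isomorphism* between two games is a tuple $\varphi$ of bijections $\varphi_i\colon A_i\to A_i'$ such that each $u_i'\circ\varphi$ is a positive affine transformation of $u_i$. An *automorphism* is an isomorphism from a game to itself.

If strictly dominated actions are removed from a finite game $\Gamma$ until none remain, the resulting game $\operatorname{red}(\Gamma)$ does not depend on the order of removal [1, 9].

**Binary constraint structures.** A *binary constraint structure* (BCS) consists of a set $\mathcal X$ of variables, a finite domain $D_X$ for each variable, and a set $\mathcal A$ of constraints, or OCs. An OC is written $X\sim_\Phi Y$, where $\Phi\subseteq D_X\times D_Y$. We put $\Phi(x)=\{y\mid (x,y)\in\Phi\}$.

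A *solution* is an assignment $(v_X)_{X\in\mathcal X}$ with $(v_X,v_Y)\in\Phi$ for each $X\sim_\Phi Y$ in $\mathcal A$. An OC is *implied* if all solutions satisfy it. A pair in $D_X\times D_Y$ is *realized* if it equals $(v_X,v_Y)$ for some solution. A BCS is *finite* if $\mathcal X$ and $\mathcal A$ are. For infinite BCSs we assume the axiom of choice.

**Inference rules.** The rules of [14] start from the constraints in $\mathcal A$, the identity relation on each domain, and the full relation between any two domains. They allow taking inverses, intersections and compositions. The OCs obtained in finitely many steps are *derivable*. Each rule preserves truth in a solution, so derivable OCs are implied.

**Definition 1.** The rules are *complete for $(X,Y)$* if for every implied $X\sim_\Phi Y$, some $X\sim_\Psi Y$ with $\Psi\subseteq\Phi$ is derivable. They are *complete* if they are complete for all $(X,Y)$.

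Let $R_{XY}$ be the intersection of all derivable relations from $X$ to $Y$. There are only finitely many, so $R_{XY}$ is itself derivable. Thus the rules are complete for $(X,Y)$ exactly when **every pair in $R_{XY}$ is realized**. This is also the formulation used in [14, Appendix F.3].

The next lemma is the usual description of path consistency [12]. The variables in it need not be distinct.

**Lemma 1.** *The family $(R_{XY})$ is the largest family of relations with the following properties.*

- **(P1)** *$R_{XX}\subseteq\mathrm{id}$, $R_{YX}=R_{XY}^{-1}$, and $R_{XY}\subseteq\Phi$ for each $X\sim_\Phi Y$ in $\mathcal A$.*
- **(P2)** *If $(x,y)\in R_{XY}$, then $R_{XZ}(x)\cap R_{YZ}(y)\neq\emptyset$ for every variable $Z$.*

*For a finite BCS, it can be computed in polynomial time.*

All proofs are in Appendix A.

## 3 Safe improvements and assumptions about outcome correspondence

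Let $\succeq$ be a preorder on the disjoint union of the domains, with strict part $\succ$.

**Definition 2** ([14]). A variable $Y$ is an *SI* on $X$ if $v_Y\succeq v_X$ in every solution. It is a *strict SI* if $v_Y\succ v_X$ in every solution.

Given an explicitly represented finite BCS, preferences $\succeq$, and variables $X,Y$, the three *SI problems* ask:

1. Is $Y$ an SI on $X$?
2. Is some other variable an SI on $X$?
3. Is some variable an SI on some other variable?

Each also has a strict version.

When the variables are games, the domain of a game is its set of outcomes. The following four assumptions are those of [14], with the same numbering.

**Assumption 1** (dominance). If $\Gamma'$ results from $\Gamma$ by deleting some strictly dominated actions, then $\Gamma\sim_\Phi\Gamma'$ for $\Phi=\{(a,a)\mid a\text{ is an outcome of }\Gamma'\}$.

**Assumption 2** (isomorphism). If $\Gamma$ and $\Gamma'$ are isomorphic and have no strictly dominated actions, then $\Gamma\sim_\Phi\Gamma'$. Here $(a,b)\in\Phi$ means that for each player $i$, some isomorphism from $\Gamma$ to $\Gamma'$ sends $a_i$ to $b_i$.

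**Assumption 3** (pure Nash play). If $\Gamma$ has a pure equilibrium, then $\Gamma\sim_\Phi\Gamma$ for $\Phi=\{(a,a)\mid a\text{ is an equilibrium}\}$.

**Assumption 4** (monotonicity). Let $\Gamma,\Gamma'$ be $2\times2$ games with each player's actions labeled $0$ and $1$. In both games, let $(0,0)$ and $(1,1)$ be strict equilibria, with $(1,1)$ strictly Pareto-dominating $(0,0)$. Suppose that from $\Gamma$ to $\Gamma'$, each player's payoffs from action $1$ weakly rise and those from action $0$ weakly fall. Then $\Gamma\sim_\Phi\Gamma'$ for $\Phi=\{(a,b)\mid a_1\le b_1,\ a_2\le b_2\}$.

## 4 Complexity under general assumptions

The following is [14, Theorem 3]. The conditions on $\mathcal A$ are promises about the input.

**Theorem 2.** *Consider finite sets of games with a finite, satisfiable set $\mathcal A$ of OCs that contains all instances of Assumptions 1 and 2 among these games. On such inputs, the three SI problems and their strict versions are co-NP-complete. This remains true if $\succeq$ must be Player 1's preferences or the Pareto preferences, and also if all games must be $5\times5$ two-player games.*

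Like [14], we encode values as the diagonal outcomes of coordination games, and we ensure satisfiability by a fallback equilibrium. Two changes make one construction serve every variant. First, both players receive the same payoff, so the two kinds of preferences coincide. Second, there are *two* fallbacks, which rank the games in opposite orders except for one pair. That pair is then the only candidate for an SI, so the three problems coincide as well.

In comparison, [14, Appendix F.2] treats problems 2 and 3 by modifying its construction to have Pareto-incomparable payoffs. That device is not available for a single player's preferences.

## 5 When rule-based inference is complete

### 5.1 Max-closedness does not make inference complete

**Definition 3** ([11]). A BCS is *max-closed* if its domains can be totally ordered so that every constraint containing $(x,y)$ and $(x',y')$ also contains $(\max(x,x'),\max(y,y'))$.

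These orders need not be related to $\succeq$. The example from the introduction has domains $D_X=\{x_0<x_1\}$, $D_Y=\{y_0<y_1\}$ and $D_Z=D_W=\{0<1<2\}$. It has five constraints, each of which forbids exactly one pair:

| Variables | $X,Z$ | $X,W$ | $Y,Z$ | $Y,W$ | $Z,W$ |
|---|---|---|---|---|---|
| Forbidden pair | $(x_0,1)$ | $(x_0,1)$ | $(y_0,2)$ | $(y_0,2)$ | $(0,0)$ |

**Proposition 3.** *This BCS is satisfiable and max-closed. If $y_1\succ x_0\succ y_0\succ x_1$, then $Y$ is a strict SI on $X$. However, the only derivable relation from $X$ to $Y$ is $D_X\times D_Y$.*

The example also locates the error in [14, Appendix F.3]. To realize a pair $(a,b)$, that argument gives each further variable the smaller of two values: its largest value compatible with $a$, and its largest value compatible with $b$. The result need not be compatible with both. For $(x_0,y_0)$, the two sets of compatible values of $Z$ are $\{0,2\}$ and $\{0,1\}$, and the recipe selects $1$.

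### 5.2 One auxiliary variable restores completeness under max-closedness

Taking largest compatible values does work when only *one* value is prescribed. We therefore turn the pair into a single value. To *add a pair variable for $(X,Y)$* is to add a variable $P$ with domain $D_X\times D_Y$, together with two constraints: the first coordinate of $P$ equals $X$, and the second equals $Y$. Every solution extends uniquely to $P$, so this assumes nothing new about the original variables.

**Theorem 4.** *Let $X,Y$ be variables of a max-closed BCS, finite or infinite. After adding a pair variable for $(X,Y)$, the rules are complete for $(X,Y)$. Consequently, on finite max-closed BCSs, the three SI problems and their strict versions can be decided in polynomial time.*

The proof applies max-closedness only to the original constraints. It needs no lemma that inference preserves max-closedness, no case distinction, and no compactness theorem. The algorithm does not need to know the orders.

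### 5.3 Inference is complete under the four game-theoretic assumptions

Proposition 3 leaves [14, Corollary 6] without a proof. We obtain it from a different closure property.

**Definition 4.** A *majority operation* on $D$ is a map $m\colon D^3\to D$ with $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$. Given one such operation on each domain, a relation $\Phi\subseteq D_X\times D_Y$ is *preserved* if
$$(x^1,y^1),(x^2,y^2),(x^3,y^3)\in\Phi\quad\Longrightarrow\quad\big(m(x^1,x^2,x^3),\,m(y^1,y^2,y^3)\big)\in\Phi .$$

The next lemma is classical [4, 6, 10]. We include its short proof.

**Lemma 5.** *If the domains of a BCS carry majority operations that preserve all constraints, then the rules are complete.*

We define the operation in the same way for every game $\Gamma$. Call two actions of a player *equivalent* if they are equal or some automorphism of $\operatorname{red}(\Gamma)$ sends one to the other. For outcomes $a,b$, let
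$$h(a,b)=\#\{i\mid a_i\text{ and }b_i\text{ are not equivalent}\},\qquad d(a,b)=\begin{cases}0&\text{if }a=b,\\ 1+h(a,b)&\text{otherwise.}\end{cases}$$
To compute $m(a^1,a^2,a^3)$, take the first of the index pairs $(k,l)=(1,2),(1,3),(2,3)$ that maximizes $d(a^k,a^l)$. Discard these two arguments and return the remaining one.

**Proposition 6.** *These are majority operations, and they preserve every instance of Assumptions 1–4.*

Lemma 5 and Proposition 6 immediately give the following.

**Theorem 7.** *Let $\mathcal G$ be any set of finite games, and let $\mathcal A$ be any set of instances of Assumptions 1–4 among them. Then the rules are complete for $(\mathcal G,\mathcal A)$.*

For finite $\mathcal G$, this is [14, Corollary 6]. For infinite $\mathcal G$, it is the completeness statement used in [14, Appendix G].

## 6 Related work

**Constraint satisfaction problems.** The proof of Theorem 4 combines known ideas. Jeavons and Cooper [11] solve max-closed problems by taking the maxima of arc-consistent domains. Fixing one value in a strongly path-consistent network leaves such domains (see [5]). Variables that stand for pairs are a standard device, used for instance in [3]. The polynomial-time bound alone also follows from [11] by fixing two values at a time, and we claim no novelty for it.

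Lemma 5 is due to Bergman [4], Feder and Vardi [6], and Jeavons, Cohen and Cooper [10], with roots in Baker and Pixley [2]. Our addition is Proposition 6. Its operation combines two familiar ones: it is the dual discriminator [7] when all distinct outcomes are equally far apart, and the median on a square.

Barto et al. [3, Theorem 12] characterize when every pair surviving path consistency is realized, for instances over the square of a finite idempotent algebra. The condition is that the algebra has a four-ary near-unanimity term operation. Nontrivial semilattices have none, which gives a general reason to expect examples like Proposition 3.

**Prior work on safe Pareto improvements.** Safe Pareto improvements were introduced in [13]. The framework, assumptions and questions studied here come from [14], and we know of no earlier proofs of Theorems 2 and 7 besides the arguments there.

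Appendix A.2 of [14] shows incompleteness under the weaker condition of join-closedness, using domains of sizes $2,2,4,7$. Our counterexample has the same four-variable layout. It shows that the failure already occurs on totally ordered domains. Appendix A.3 of [14] proposes deciding SIs by refutation, which is close in spirit to Theorem 4.

Sauerberg and Oesterheld [15, Lemma 3.1] characterize safe Pareto improvements under dominance and a variant of the isomorphism assumption. Theorem 7 concerns all implied OCs, allows arbitrary subsets of instances, and includes Assumptions 3 and 4.

## A Proofs

### A.1 Proof of Lemma 1

Property (P1) follows from the minimality of the $R_{XY}$ among derivable relations. So does (P2), which says that $R_{XY}\subseteq R_{ZY}\circ R_{XZ}$.

Let $Q$ be any family with both properties. By induction on derivations, $Q_{XY}\subseteq\Phi$ for every derivable $X\sim_\Phi Y$. Indeed, (P1) handles the starting relations and inverses, (P2) handles compositions, and intersections are immediate. Hence $Q_{XY}\subseteq R_{XY}$.

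To compute $R$, start with the largest family satisfying (P1). While some pair violates (P2), delete it and its mirror image. No pair of $R$ is ever deleted, and the final family has both properties, so it equals $R$. There are polynomially many pairs to test and delete. ∎

### A.2 Proof of Theorem 2

*Membership.* A negative answer is certified by giving, for each of the at most quadratically many candidate pairs of games, a solution that violates the required comparison.

*Construction.* Given a graph, add two isolated vertices. Number the vertices $1,\dots,n$ so that the new ones are $1$ and $2$, and let $\sigma$ be the permutation that swaps these two. For each vertex $v$, let $\Gamma_v$ be the two-player game with actions $1,\dots,5$ and common payoff matrix
$$\operatorname{diag}\big(1,\ 2,\ 3,\ 3+v,\ 2n+4-\sigma(v)\big).$$
The diagonal is strictly increasing. Let $\succeq$ compare outcomes by payoff. This is both Player 1's preference and the Pareto preference.

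Let $\mathcal A$ contain the identity OC on each game. For $v\ne w$, let it also contain the OC that allows only diagonal outcomes, $(i,i)$ in $\Gamma_v$ and $(j,j)$ in $\Gamma_w$, and allows these exactly when

- $i=j\in\{4,5\}$, or
- $i,j\in\{1,2,3\}$, with $i\neq j$ if $v$ and $w$ are adjacent.

The solutions are "$4$ everywhere", "$5$ everywhere", and the proper 3-colorings of the graph. In particular, $\mathcal A$ is satisfiable.

Every diagonal outcome is a strict equilibrium, so no action is dominated. In every game the two smallest payoff values are $0$ and $1$, so any isomorphism preserves payoffs. It therefore fixes each diagonal position, and the fourth diagonal entry determines $v$. Thus Assumptions 1 and 2 yield only the identity OCs, which lie in $\mathcal A$.

*Correctness.* Let $v<w$. The solution "$4$ everywhere" ranks $\Gamma_w$ strictly above $\Gamma_v$. The solution "$5$ everywhere" ranks $\Gamma_v$ strictly above $\Gamma_w$, unless $(v,w)=(1,2)$. So the only possible SI between distinct games is $\Gamma_2$ on $\Gamma_1$, and both of these solutions strictly favor $\Gamma_2$.

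If the graph is not 3-colorable, there are no other solutions, and $\Gamma_2$ is a strict SI on $\Gamma_1$. If it is 3-colorable, we may give the isolated vertices $1$ and $2$ the colors $2$ and $1$, respectively. This solution strictly favors $\Gamma_1$, so no game is an SI on another.

Hence, with $X=\Gamma_1$ and $Y=\Gamma_2$, all six problems have a positive answer exactly when the graph is not 3-colorable. ∎

### A.3 Proof of Proposition 3

Each constraint forbids one pair $(s,t)$ in which $s$ is the least element of its domain. If two pairs have coordinatewise maximum $(s,t)$, then both begin with $s$ and one ends with $t$, so one of them is forbidden. Hence the BCS is max-closed.

The assignment $(X,Y,Z,W)=(x_1,y_1,1,1)$ is a solution. No solution contains both $x_0$ and $y_0$, since these force $Z=W=0$. In the other three pairs of $D_X\times D_Y$, the value of $Y$ is strictly preferred. So $Y$ is a strict SI on $X$.

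Let $Q_{UU}=\mathrm{id}$, and for $U\ne V$ let $Q_{UV}$ consist of all pairs that no constraint between $U$ and $V$ forbids. This family satisfies (P1). For (P2), take $(s,t)\in Q_{UV}$ and a variable $T$. We need a value of $T$ compatible with both $s$ and $t$.

- If $T$ is $U$ or $V$, use $s$ or $t$, respectively.
- Otherwise, if $T$ is $X$ or $Y$, use $x_1$ or $y_1$. These occur in no forbidden pair.
- Otherwise, $T$ has three values, and each of $s,t$ excludes at most one.

By Lemma 1, $R_{XY}\supseteq Q_{XY}=D_X\times D_Y$. ∎

### A.4 Proof of Theorem 4

Form $R$ in the BCS with the pair variable $P$, and let $(a,b)\in R_{XY}$. By (P2), some value of $P$ is compatible with both $a$ and $b$. By (P1), this value is $p=(a,b)$. For each original variable $Z$, put
$$S_Z=R_{PZ}(p),\qquad v_Z=\max S_Z .$$
The set $S_Z$ is nonempty by (P2) applied to $(p,a)$. By (P1), $S_X=\{a\}$ and $S_Y=\{b\}$. Now let $Z\sim_\Phi W$ be an original constraint. For each $z\in S_Z$, applying (P2) to $(p,z)$ gives some $w\in S_W$ with $(z,w)\in R_{ZW}\subseteq\Phi$. The same holds with $Z$ and $W$ exchanged. So $\Phi\cap(S_Z\times S_W)$ projects onto both $S_Z$ and $S_W$, and its coordinatewise maximum is $(v_Z,v_W)$. This pair lies in $\Phi$ by max-closedness. Thus $v$ is a solution that realizes $(a,b)$.

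It follows that $Y$ is an SI on $X$ exactly when $b\succeq a$ for all $(a,b)\in R_{XY}$, and likewise with $\succ$ for strict SIs. In a finite BCS, this can be checked in polynomial time by Lemma 1. For problems 2 and 3, repeat the check for each candidate pair of variables. ∎

### A.5 Proof of Lemma 5

Identities and full relations are preserved, as are inverses and intersections of preserved relations. So are compositions: apply $m$ to the three intermediate values. Hence every $R_{XY}$ is preserved.

Call an assignment $v$ on a nonempty set $V$ of variables *consistent* if $(v_X,v_Y)\in R_{XY}$ for all $X,Y\in V$. We claim that then, for every variable $Z$,
$$\bigcap_{X\in V}R_{XZ}(v_X)\neq\emptyset .$$
Since $D_Z$ has finitely many subsets, we may assume that $V$ is finite and use induction. For $|V|\le2$, the claim is (P2). Otherwise, pick distinct $X_1,X_2,X_3\in V$, and pick $z^k$ in the intersection over $V-\{X_k\}$ for $k=1,2,3$.

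Fix $X\in V$. We have $(v_X,z^k)\in R_{XZ}$ for at least two indices $k$. The remaining $z^k$ occurs in some pair of $R$, so (P2) gives an $x$ with $(x,z^k)\in R_{XZ}$. Applying $m$ to these three pairs yields $(v_X,m(z^1,z^2,z^3))\in R_{XZ}$. As $X$ was arbitrary, this proves the claim.

By (P2) and (P1), any value $z$ of a variable $Z$ that occurs in a pair of $R$ also satisfies $(z,z)\in R_{ZZ}$. So each pair in $R_{XY}$ is a consistent assignment, and the claim lets us extend any consistent assignment by one more variable. Continue until all variables have values, using Zorn's lemma if there are infinitely many. By (P1), the result is a solution. ∎

### A.6 Proof of Proposition 6

The operation $m$ always returns one of its arguments. If exactly two arguments are equal, their distance is $0$ and the other two distances are positive, so the odd argument is discarded. Thus $m$ is a majority operation.

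*Assumption 1.* Here $\operatorname{red}(\Gamma)=\operatorname{red}(\Gamma')$. So on the outcomes of $\Gamma'$, the two games have the same $d$ and hence the same $m$.

*Assumption 2.* Both games are reduced. Fix an isomorphism $\varphi$ from $\Gamma$ to $\Gamma'$. It conjugates the automorphisms of $\Gamma$ onto those of $\Gamma'$, so it preserves $h$. The isomorphisms from $\Gamma$ to $\Gamma'$ are the maps $\alpha\circ\varphi$ with $\alpha$ an automorphism of $\Gamma'$. Therefore
$$(a,b)\in\Phi\iff h(\varphi(a),b)=0 .$$
Given three pairs $(a^k,b^k)\in\Phi$, it follows that $h(a^k,a^l)=h(b^k,b^l)$ for all $k,l$. If one of these numbers is positive, then in both games the index pairs maximizing $d$ are those maximizing $h$. So $m$ returns the argument in the same position in both games. If all are zero, then $(a^k,b^l)\in\Phi$ for all $k,l$, and the positions do not matter.

*Assumption 3.* Applied to three equilibria, $m$ returns one of them.

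*Assumption 4.* Each of the two games is reduced, and its only equilibria are $(0,0)$ and $(1,1)$. An automorphism maps equilibria to equilibria. It also preserves payoffs, since an increasing bijection of a finite set of numbers onto itself is the identity. The two equilibria have different payoffs, so the automorphism is trivial.

Thus $h$ is the Hamming distance on the square $\{0,1\}^2$. Among three distinct corners, $m$ discards the two opposite ones. These disagree in each coordinate, so the remaining corner is the coordinatewise majority. If two arguments coincide, $m$ again returns the coordinatewise majority. Majority on $\{0,1\}$ is monotone, so $m$ preserves the relation given by $a_1\le b_1$ and $a_2\le b_2$. ∎
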